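# Optimal polynomial-time approximation of the cut distance between unlabeled networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the cut distance between two networks can be approximated when no node correspondence is known. This distance is the basic metric of graphon theory, but the standard way to compute it to additive error $\varepsilon$ takes time doubly exponential in $\varepsilon^{-2}$. We give a deterministic algorithm with running time $2^{O(\varepsilon^{-4})}n^{O(1)}$ for arbitrary networks. It enumerates a few matched pairs of node classes and extends them by linear programming. We then prove that, under the randomized Exponential Time Hypothesis, the exponent $\varepsilon^{-4}$ is optimal up to logarithmic factors. Consequently, the best polynomial-time rate for estimating the cut distance between two graphons from $n$-node samples is $(\log n)^{-1/4+o(1)}$, whereas unlimited computation attains $(\log n)^{-1/2}$.

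## 1 Introduction

Our subject is the computation of the cut distance. For two $n$-node networks with adjacency matrices $A^{(1)}$ and $A^{(2)}$, it equals, up to a vanishing rounding term,

$$
\min_{P}\ \max_{S,T\subseteq[n]}\ \frac1{n^2}\Big|\sum_{i\in S,\,j\in T}\big(PA^{(1)}P^\top-A^{(2)}\big)_{ij}\Big|, \tag{1}
$$

where $P$ ranges over permutation matrices. The cut distance metrizes the convergence of dense networks (Borgs et al., 2008; Lovász, 2012). It is a loss function for graphon estimation (Klopp and Verzelen, 2019), and it controls the stability and generalization of graph neural networks (Levie, 2023). Learning methods that compare networks nevertheless tend to replace it by a surrogate, such as a Gromov–Wasserstein distance (Xu et al., 2021) or a distance between degree-sorted histograms (Sabanayagam et al., 2022). We ask what it costs to compute the distance itself to additive error $\varepsilon$.

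When $P$ is given, the problem is well understood. The inner maximum can be approximated within $\varepsilon$ in time $2^{\tilde O(\varepsilon^{-2})}n^{O(1)}$ (Frieze and Kannan, 1999), and within a constant factor in polynomial time (Alon and Naor, 2006). When $P$ is unknown, exact computation is NP-hard (Gervens and Grohe, 2022). The weak regularity lemma reduces each network to $2^{O(\varepsilon^{-2})}$ classes, but a search over the ways to overlay these classes takes time $2^{2^{O(\varepsilon^{-2})}}$. In polynomial time this gives error $(\log\log n)^{-1/2}$. We know of no better general guarantee in the literature.

More is known for entrywise losses. Arora, Frieze and Kaplan (2002) approximate the edit distance in time $n^{O(\varepsilon^{-2}\log n)}$ by guessing the images of a few sampled nodes and solving a linear program. Dahan et al. (2026) obtain polynomial time for fixed $\varepsilon$ and bounded VC dimension. Zhang (2018) matches two networks from a common Lipschitz graphon by exhaustively matching small random seed sets. We also use exhaustive search over seeds. These earlier objectives, however, are sums over pairs of nodes, while (1) is a maximum of exponentially many nonconvex functions of $P$.

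We show that this maximum is controlled by a family of statistics that are *linear* in the matching, and that $O(\varepsilon^{-2})$ seeds estimate all of them at once. Each seed takes $O(\varepsilon^{-2})$ bits to describe, which gives the exponent $\varepsilon^{-4}$. Most of the paper is devoted to proving that this exponent cannot be lowered. Thus not knowing the node correspondence squares the exponent in the bound of Frieze and Kannan.

## 2 Set up

A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space $\Omega$. A graph is regarded as a graphon on its node set with the uniform distribution. For graphons $W_1,W_2$ and a coupling $\pi$ of $\Omega_1$ and $\Omega_2$, put

$$
\operatorname{cost}(\pi)=\sup_{f,g:\,\Omega_1\times\Omega_2\to[0,1]}\Big|\iint\{W_1(x,x')-W_2(y,y')\}f(x,y)g(x',y')\,d\pi(x,y)\,d\pi(x',y')\Big|.
$$

The cut distance is $\delta_\square(W_1,W_2)=\inf_\pi\operatorname{cost}(\pi)$, and it satisfies the triangle inequality. A permutation is a particular coupling, whose cost is the inner maximum in (1).

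The random graph $\mathbb G(n,W)$ is generated by drawing independent points $x_1,\dots,x_n$ from $\Omega$ and joining $i$ and $j$ independently with probability $W(x_i,x_j)$. The randomized Exponential Time Hypothesis (rETH) asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $2^{cv}$.

**Theorem 1.** *Given graphs $G_1,G_2$ with at most $n$ nodes and $\varepsilon\in(0,1)$, a deterministic algorithm finds in time $2^{O(\varepsilon^{-4})}n^{O(1)}$ a number $\widehat\delta$ and a coupling $\widehat\pi$ such that*

$$
|\widehat\delta-\delta_\square(G_1,G_2)|\le\varepsilon,\qquad \operatorname{cost}(\widehat\pi)\le\delta_\square(G_1,G_2)+\varepsilon .
$$

*If both graphs have $n$ nodes, a permutation of cost at most $\delta_\square(G_1,G_2)+O((\log n)^{-1/4})$ can be found in polynomial time.*

**Theorem 2.** *Assume rETH. There is a constant $c$ for which no randomized algorithm does either of the following with success probability $2/3$.*

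*(a) Approximate $\delta_\square(G_1,G_2)$ within $\varepsilon$ in time $2^{\varepsilon^{-4}/\log^c(1/\varepsilon)}n^{O(1)}$, for all graphs and all small $\varepsilon$.*

*(b) Given independent $G_\ell\sim\mathbb G(n,W_\ell)$, $\ell=1,2$, estimate $\delta_\square(W_1,W_2)$ within $(\log n)^{-1/4}(\log\log n)^{-c}$ in polynomial time, uniformly over pairs of graphons for all large $n$.*

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $C$ for absolute constants that may change between occurrences. We use the following known results.

- **(F1)** A deterministic polynomial-time algorithm finds, for any rational matrix $M$, sets $S,T$ for which $|\sum_{S\times T}M_{ij}|$ is at least an absolute constant $\rho>0$ times its maximum over all pairs of sets (Alon and Naor, 2006).
- **(F2)** With probability $1-o(1)$, uniformly in $W$, we have $\delta_\square(\mathbb G(n,W),W)\le C/\sqrt{\log n}$ (Lovász, 2012, Lemma 10.16).
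- **(F3)** Consider 3-CNF formulas with $N$ clauses, each on three distinct variables, in which every variable occurs at most five times. Under rETH there are constants $b,c_0>0$ such that no randomized algorithm with running time $2^{N/\log^bN}$ distinguishes satisfiable formulas from those in which every assignment violates at least $c_0N$ clauses. This combines sparsification (Impagliazzo, Paturi and Zane, 2001), the quasi-linear PCP theorem (Dinur, 2007) and degree reduction (Feige, 1998).
- **(F4)** If $m$ is a power of two, the Beneš network is an explicit graph of maximum degree four with $O(\log m)$ layers of $m$ nodes. Any injection from a subset of the first layer (inputs) to the last layer (outputs) can be efficiently routed along node-disjoint paths that visit each layer once (Leighton, 1992).
- **(F5)** A matrix with $O(R)$ rows and columns and independent, centered, uniformly bounded entries has norm $O(\sqrt R)$ with probability at least $1-2e^{-R}$ (Vershynin, 2018, Theorem 4.4.5).

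By (F2), the exact value $\delta_\square(G_1,G_2)$ estimates $\delta_\square(W_1,W_2)$ with error $O((\log n)^{-1/2})$, and Theorem 1 gives error $O((\log n)^{-1/4})$ in polynomial time. Theorem 2(b) shows that this gap is inherent.

## 3 Our method

The idea is as follows. Once one side of a cut is fixed, every node of the first network has a normalized degree $u_i$ into that side, and every node of the second has a normalized degree $v_j$. The value of the best choice for the other side depends on the matching only through the average of $|u_i-v_j|$ over matched pairs. This average is linear in the matching, and a few pairs drawn from an optimal matching estimate it uniformly over all degree profiles $u$ and $v$. We enumerate such pairs and look for a matching whose averages are no larger.

A *$d$-average* of a matrix is the mean of $d$ of its columns, with repetitions and the zero column allowed.

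**Algorithm 1: Cut distance.** The input is $G_1,G_2$ and $\varepsilon$. Set $\eta=\varepsilon/8$ and $d=\lceil64/\eta^2\rceil$.

1. Partition each graph into at most $q=2^{O(\eta^{-2})}$ classes, so that block averaging changes every cut by at most $\eta$ times the squared number of nodes. Let $\mu,\nu$ be the class proportions and $A,B$ the matrices of block densities. Define
$$
\mathcal F=\{A\operatorname{diag}(\mu)s:0\le s\le1\},\qquad \mathcal G=\{B\operatorname{diag}(\nu)t:0\le t\le1\},\qquad K_{(i,j),(i',j')}=A_{ii'}-B_{jj'}.
$$
2. For each $d$-average of $A$, find a nearest point of $\mathcal F$ in $L^1(\mu)$. Call the resulting set $\mathcal F_0$. Construct $\mathcal G_0\subseteq\mathcal G$ in the same way.
3. For each list of seeds $(i_1,j_1),\dots,(i_d,j_d)$, find a coupling $\pi$ of $\mu$ and $\nu$, if one exists, such that
$$
\sum_{i,j}\pi_{ij}|u_i-v_j|\le\frac1d\sum_{l=1}^d|u_{i_l}-v_{j_l}|+\eta\qquad\text{for all }u\in\mathcal F_0,\ v\in\mathcal G_0. \tag{2}
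$$
4. Score each coupling found by the maximum of $|\sum_{x\in S,\,y\in T}\pi_x\pi_yK_{xy}|$. Here $T$ is arbitrary, and $S$ is $\{w>0\}$ or $\{w<0\}$ for a $d$-average $w$ of $K$.
5. Return the smallest score $\widehat\delta$ and its coupling, spread uniformly within each pair of classes.

Step 1 is the weak regularity lemma of Frieze and Kannan (1999). Apply (F1) to the difference between the adjacency matrix and its current block average. Stop if the normalized value found is below $\rho\eta$, and otherwise refine the partition by $S$ and $T$. Each refinement at most quadruples the number of classes and raises the mean square of the block average by at least $\rho^2\eta^2$. Hence there are $O(\eta^{-2})$ refinements.

Steps 2 and 3 solve $q^{O(d)}$ linear programs of size $q^{O(d)}$. In Step 4 there are $q^{O(d)}$ sets $S$, and the best $T$ for each is determined by the signs of the column sums. The total time is $q^{O(d)}n^{O(1)}=2^{O(\varepsilon^{-4})}n^{O(1)}$.

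## 4 Proof of accuracy

This section proves Theorem 1. Until its last two paragraphs, all couplings are couplings of $\mu$ and $\nu$. Put

$$
h_\pi(u,v)=\sum_{i,j}\pi_{ij}|u_i-v_j|,\qquad 
\operatorname{cost}(\pi,\pi')=\max_{0\le f,g\le1}\Big|\sum_{x,y}\pi_x\pi'_yf_xg_yK_{xy}\Big|.
$$

The second quantity is symmetric in its arguments, and $\operatorname{cost}(\pi,\pi)=\operatorname{cost}(\pi)$.

**Lemma 1.** *If $h_\pi\le h_{\pi'}+\theta$ on $\mathcal F\times\mathcal G$, then $\operatorname{cost}(\pi)\le\operatorname{cost}(\pi')+\theta$.*

*Proof.* Fix a coupling $\pi''$ and a function $0\le g\le1$. Since $\pi''$ has marginals $\mu$ and $\nu$, we have $\sum_y\pi''_yg_yK_{(i,j),y}=u_i-v_j$ for some $u\in\mathcal F$ and $v\in\mathcal G$. Moreover,

$$
\max_{0\le f\le1}\Big|\sum_{i,j}\pi_{ij}f_{ij}(u_i-v_j)\Big|=\tfrac12h_\pi(u,v)+\tfrac12|\mu^\top u-\nu^\top v|.
$$

The last term does not depend on $\pi$. Thus $\operatorname{cost}(\pi,\pi'')\le\operatorname{cost}(\pi',\pi'')+\theta/2$. Apply this with $\pi''=\pi$, use symmetry, and apply it again with $\pi''=\pi'$. ∎

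Let $\pi^*$ be an optimal coupling, with cost $\delta^*$. Draw $d$ seeds independently from $\pi^*$, and let $\widehat h(u,v)$ be the seed average in (2). Let $\sigma_l$ be independent random signs. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12),

$$
\mathbb E\sup_{\mathcal F\times\mathcal G}|\widehat h-h_{\pi^*}|\le\frac4d\,\mathbb E\sup_{u,v}\Big|\sum_l\sigma_l(u_{i_l}-v_{j_l})\Big|\le\frac8{\sqrt d}\le\eta. \tag{3}
$$

The second inequality holds because $\sup_u|\sum_l\sigma_lu_{i_l}|\le\sum_{i}\mu_{i}|\sum_l\sigma_lA_{i_li}|$, whose expectation is at most $\sqrt d$, and likewise for $v$. So some list of seeds has $\sup|\widehat h-h_{\pi^*}|\le\eta$. For this list $\pi^*$ satisfies (2), and the coupling $\pi$ found in Step 3 has $h_\pi\le h_{\pi^*}+2\eta$ on $\mathcal F_0\times\mathcal G_0$.

Next we use Maurey's sampling argument. Take a matrix with entries in $[-1,1]$ and any distribution on its rows. Every convex combination of its columns and zero is within $d^{-1/2}\le\eta/8$ of some $d$-average in $L^1$, as one sees by drawing $d$ columns independently and bounding the variance. Hence $\mathcal F_0$ and $\mathcal G_0$ are $\eta/4$-nets of $\mathcal F$ and $\mathcal G$. Moving $(u,v)$ to these nets changes each of $h_\pi$ and $h_{\pi^*}$ by at most $\eta/2$. Therefore $h_\pi\le h_{\pi^*}+3\eta$ on $\mathcal F\times\mathcal G$, and Lemma 1 gives $\operatorname{cost}(\pi)\le\delta^*+3\eta$.

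The same argument controls the scores. For any coupling $\pi$, let $g$ attain its cost and put $w^*_x=\sum_y\pi_yg_yK_{xy}$. An optimal $f$ is the indicator of $\{w^*>0\}$ or $\{w^*<0\}$. Some $d$-average $w$ is within $\eta$ of $w^*$ in $L^1(\pi)$, and $|w^*|\le|w^*-w|$ wherever their signs differ. So the score of $\pi$ lies in $[\operatorname{cost}(\pi)-\eta,\operatorname{cost}(\pi)]$. It follows that

$$
\delta^*-\eta\le\widehat\delta\le\delta^*+3\eta .
$$

By Step 1, the cost of any coupling of the nodes differs by at most $2\eta$ from the cost of the coupling it induces on the classes. Thus $|\delta^*-\delta_\square(G_1,G_2)|\le2\eta$. The returned number has error at most $5\eta$, and the returned coupling has cost at most $\widehat\delta+3\eta\le\delta_\square(G_1,G_2)+8\eta$.

For the last assertion take $\varepsilon=(\log n)^{-1/4}$, so that the time is polynomial and $q=n^{o(1)}$. Match $\lfloor n\widehat\pi_{ij}\rfloor$ nodes of class $i$ to class $j$, and match the at most $q^2$ remaining nodes arbitrarily. This changes the class coupling by at most $q^2/n$ in total variation, and its cost by $O(q^2/n)$. ∎

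## 5 Proof of optimality

We turn a formula from (F3) into two graphons whose distance reveals satisfiability at precision about $N^{-1/4}$. The assignment is first stored in a square sign matrix of side about $\sqrt N$. That matrix is then encoded as a linear contraction. Finally, the contraction becomes the cross-covariance of a coupling of two Gaussian spaces.

Throughout, $N$ is large and $\Lambda=\log_2N$. We call the two cases in (F3) *yes* and *no*.

### 5.1 From formulas to sign matrices

The first step routes all constraints onto one fixed pattern, in the manner of the universal factor graphs of Feige and Jozeph (2012).

**Lemma 2.** *In randomized polynomial time one can construct a power of two $R$ with $\sqrt N\le R\le C\Lambda\sqrt N$, an integer $J\in[R,CR]$, and integer $R\times J$ matrices $V,M_1,M_2$ as follows. The rows and columns of $V$ have bounded $\ell_1$ norms. Each vector $3e_j$ is a column of $V$, and the corresponding column of $M_1$ is zero. Consider the entrywise inequalities*

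$$
|XV-M_1|\le3,\qquad |X^\top V-M_2|\le3. \tag{4}
$$

*For an absolute constant $C_0$, with probability $1-o(1)$, we have $\|M_1\|,\|M_2\|\le C_0\sqrt R$ and:*

- *in the yes case, some $X\in\{\pm1\}^{R\times R}$ with $\|X\|\le C_0\sqrt R$ satisfies (4);*
- *in the no case, every $X\in\{\pm1\}^{R\times R}$ violates at least $c_0N/5$ of the inequalities.*

*Proof.* Color the variables with 11 colors so that variables in a common clause differ, and split the color classes into pieces of size at most $\lceil\sqrt N\rceil$. Call these $O(\sqrt N)$ pieces *columns*. Each clause shares a column with $O(\sqrt N)$ other clauses. Greedy coloring therefore assigns the clauses to $O(\sqrt N)$ *rows* so that clauses in one row share no column. Every occurrence of a variable in a clause now has its own cell in an $m\times m$ grid, where $m=\Theta(\sqrt N)$ is a power of two.

Take the network (F4) with $8m$ inputs, and divide its outputs into $m$ groups of eight. Add isolated nodes to make the number $R$ of nodes a power of two. Label the nodes by $[R]$ so that $1,\dots,m$ are inputs. Fix the following list of triples, called *scopes*:

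- two copies of $(j,j',j')$ for each edge, and for each pair of outputs in a common group;
- each triple of distinct outputs in a common group;
- $(j,j,j)$ for each $j\in[R]$.

Every node lies in a bounded number of scopes.

We impose clauses on a matrix $Z\in\{\pm1\}^{R\times R}$ whose upper left corner is the grid. For $i\le m$, regard row $i$ as an assignment to the nodes of the network. For each original clause in this row, route its three cells to an output group of its own, using disjoint paths. Impose equality along the paths, and impose the clause on the three outputs. Likewise, in column $j\le m$, route the at most five cells of each variable to a group of its own. Impose equality along these paths and among their endpoints.

An equality is two clauses, placed on the two copies of $(j,j',j')$. So, in each row and each column, every scope carries at most one clause. The entries outside the grid that are used by rows are distinct from those used by columns. A satisfying assignment therefore extends to a matrix $Z$ satisfying all the new clauses.

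Conversely, given any $Z$, read each variable from one of its cells. An original clause holds if all the new clauses belonging to it and to its three variables hold. Each violated new clause thus accounts for at most five original clauses. In the no case, at least $c_0N/5$ new clauses fail.

Now draw independent signs $\Xi_{ij}$ and change variables to $X_{ij}=\Xi_{ij}Z_{ij}$. For every scope $(j_1,j_2,j_3)$ and every $\sigma\in\{\pm1\}^3$, give $V$ the column $\sum_a\sigma_ae_{j_a}$. A clause on this scope in row $i$ forbids one pattern $\sigma^0$ for $(X_{ij_1},X_{ij_2},X_{ij_3})$. Set the corresponding entry of $M_1$ to $-2$ for $\sigma=\sigma^0$ and to $2$ for $\sigma=-\sigma^0$. All other entries are zero. Define $M_2$ from the clauses in the columns in the same way. For a sign matrix, the eight inequalities of a scope hold exactly when its clause, if any, is satisfied.

The entries of $M_1$ and $M_2$ are centered, since they are odd functions of $\Xi$. The columns of either matrix split into a bounded number of sets with pairwise disjoint scopes, and within each set all entries are independent. For a fixed satisfying $Z$, the entries of $X$ are independent random signs. The norm bounds follow from (F5). ∎

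### 5.2 From sign matrices to contractions

Let $\mathbb S_D$ be the unit sphere of $\mathbb R^D$. For $k\mid D$, divide the coordinates into $k$ equal consecutive blocks. Let $\mathbb B_{D,k}$ consist of the vectors with exactly one nonzero entry in each block, equal to $\pm k^{-1/2}$. Thus $\mathbb B_{D,1}$ is the set of signed coordinate vectors and $\mathbb B_{D,D}$ is a scaled discrete cube. We call $\mathbb S_D$ and $\mathbb B_{D,k}$ *basic sets*. A *contraction* is a matrix $\Psi\in\mathbb R^{R\times2R}$ with $\|\Psi\|\le1$.

**Lemma 3.** *In randomized polynomial time one can construct a product $\mathcal S$ of $p=O(\Lambda)$ basic sets, each of dimension $O(R)$, and $T=O(\Lambda^2)$ pairs of matrices $(L_\tau,\Theta_\tau)$ of bounded norm, with $\Theta_\tau$ symmetric, as follows. Put $\kappa=\Lambda^{-9}$ and*

$$
\operatorname{def}(\Psi)=\max_{\tau\le T}\ \max_{z\in\mathcal S}\ \big\{z^\top\Theta_\tau z-\|\Psi L_\tau z\|^2\big\}.
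$$

*With probability $1-o(1)$, some contraction has $\operatorname{def}(\Psi)\le0$ in the yes case, and every contraction has $\operatorname{def}(\Psi)>\kappa$ in the no case.*

*Proof.* Draw $2\log_2R$ random permutations of $[R]$. For a power of two $k\le R$, a random $k$-subset meets fewer than $k/4$ of the $k$ blocks with probability at most $2^k4^{-k}$. A union bound over the at most $R^k$ subsets, and over $k$, gives the following with probability $1-o(1)$:

$$
\text{every $k$-subset meets at least $k/4$ blocks under one of the permutations.} \tag{5}
$$

The components of $z\in\mathcal S$ are $v_0\in\mathbb S_R$, $e\in\mathbb B_{R,1}$, $t',t''\in\mathbb B_{J,J}$, and $v_k\in\mathbb B_{R,k}$ for each power of two $k\le R$. The vector $t=(t'+t'')/2$ ranges over $\{0,\pm J^{-1/2}\}^J$, so $\|t\|_1=\sqrt J\|t\|^2$. Consider the triples $(u,v,\theta)$ given by

$$
\Big(e,\ Vt,\ \frac{e^\top M_1t+3\sqrt J\|t\|^2}{\sqrt R}\Big),\qquad
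\Big(Vt,\ e,\ \frac{e^\top M_2t+3\sqrt J\|t\|^2}{\sqrt R}\Big),\qquad
\Big(e,\ \Pi v_k,\ \sqrt{k/R}\Big), \tag{6}
$$

where $\Pi$ ranges over the chosen permutation matrices. A sign matrix satisfying (4) has $u^\top Xv/\sqrt R\le\theta$ for all these triples.

Let $\beta=\Lambda^{-3}$ and $\alpha=(1-C_0^2\beta^2)^{1/2}$. The pairs $(L_\tau,\Theta_\tau)$ express the tests

$$
\|\Psi(0,v_0)\|^2\ge\alpha^2,\qquad\|\Psi(e,0)\|^2\ge\beta^2,\qquad\|\Psi(-u,v)\|^2\ge\alpha^2\|v\|^2-2\alpha\beta\theta, \tag{7}
$$

with one test of the third kind for each triple in (6). Constants are written as multiples of $\|e\|^2=1$. Every right side is then a quadratic form in $z$, of bounded norm by Lemma 2.

In the yes case take $\Psi(u,v)=\beta X^\top u/\sqrt R+\alpha v$. This is a contraction because $\|X\|\le C_0\sqrt R$. Expanding the squares verifies (7).

Conversely, suppose that a contraction $\Psi(u,v)=\Psi_1u+\Psi_2v$ passes all tests with error at most $\kappa=\beta^3$. The first test shows that all singular values of the square matrix $\Psi_2$ are at least $(\alpha^2-\kappa)^{1/2}$. Since $\Psi_1\Psi_1^\top+\Psi_2\Psi_2^\top\preceq I$, we get $\|\Psi_1\|\le C\beta$. Define the real matrix

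$$
X=\frac{\sqrt R}{\alpha\beta}\,\Psi_1^\top\Psi_2 .
$$

By the second test, every row $x$ of $X$ satisfies

$$
\|x\|^2\ge\frac{R(\alpha^2-\kappa)(\beta^2-\kappa)}{\alpha^2\beta^2}\ge(1-C\beta)R. \tag{8}
$$

For the triples in (6), we have $\|\Psi(-u,v)\|^2\le\|v\|^2+C\beta^2-2\alpha\beta\,u^\top Xv/\sqrt R$. The third test therefore gives

$$
u^\top Xv/\sqrt R\le\theta+C\beta. \tag{9}
$$

Apply (9) to the first two triples, with $e=e_i$ and with $t$ supported on the violated inequalities and carrying their signs. In each row of each of the two systems in (4), the violations sum to at most $C\beta R$. In particular, the columns $3e_j$ give $\sum_j(|x_j|-1)_+\le C\beta R$ for every row $x$.

The third triple prevents a few large entries from supplying the norm in (8). Let $x_{(k)}$ be the $k$th largest absolute entry of $x$. By (5) and (9), $\sqrt k\,x_{(k)}/4\le\sqrt k+C\beta\sqrt R$ when $k$ is a power of two. By monotonicity, $x_{(k)}\le4+C\beta\sqrt{R/k}$ for every $k$. Hence

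$$
\sum_j(|x_j|-4)_+^2\le C\beta^2R\log R\le C\beta R .
$$

Since $(s^2-1)_+\le9(|s|-1)_++4(|s|-4)_+^2$ for all real $s$, we obtain $\sum_j(x_j^2-1)_+\le C\beta R$. Together with (8), this yields

$$
\sum_j\big||x_j|-1\big|\le\sum_j|x_j^2-1|\le C\beta R .
$$

Replace each entry of $X$ by its sign, breaking ties arbitrarily. The rows of $V$ have bounded $\ell_1$ norms, so the total violation of (4) is still at most $C\beta R^2=O(N/\Lambda)$. Each violation is now a positive integer. By Lemma 2, this is impossible in the no case. ∎

### 5.3 From contractions to graphons

To let a cut range over a basic set, we attach to the set a centered random vector $\phi$, called its *marker*. Let $c_*=\mathbb E|\mathcal N(0,1)|$. The marker of a sphere is $g/c_*$, with $g$ standard Gaussian. The marker of $\mathbb B_{D,k}$ has independent entries $\pm\sqrt k$ on one uniformly chosen block and is zero elsewhere. Put $\chi(v)=\mathbb E|\langle v,\phi\rangle|$.

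The next lemma is a block version of the theorem of Friedgut, Kalai and Naor (2002). Norms that single out coordinate vectors in this way also appear in the hardness proofs of Briët, Regev and Saket (2017).

**Lemma 4.** *The function $\chi$ equals $1$ on the basic set. If $\|v\|\le1$, then $\chi(v)\le1$, and the squared distance from $v$ to the basic set is at most $C(1-\chi(v))$.*

*Proof.* For a sphere, $\chi(v)=\|v\|$ and the claims are immediate. For $\mathbb B_{D,k}$ the first claim follows from the definition.

Let $u$ be a unit vector and $Y=\sum_iu_i\sigma_i$, with independent random signs $\sigma_i$. Bonami's inequality gives $\|Y^2-1\|_{L^4}\le3\|Y^2-1\|_{L^2}$ (O'Donnell, 2014, Chapter 9). By Hölder's inequality, $\|Y^2-1\|_{L^2}\le9\|Y^2-1\|_{L^1}$. Factoring $Y^2-1$ and using Cauchy–Schwarz,

$$
2(1-\|u\|_\infty)\le2\Big(1-\sum_iu_i^4\Big)=\|Y^2-1\|_{L^2}^2\le324\,\mathbb E(|Y|-1)^2=648(1-\mathbb E|Y|).
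$$

Apply this, by homogeneity, to each block $v^{(l)}$ of $v$. Let $S=k^{-1/2}\sum_l\|v^{(l)}\|$, so that $\chi(v)\le S\le1$. Let $v^\circ\in\mathbb B_{D,k}$ select a largest absolute entry of each block, with its sign. Then

$$
\tfrac12\|v-v^\circ\|^2\le1-\langle v,v^\circ\rangle\le1-S+324(S-\chi(v))\le324(1-\chi(v)).\qquad∎
$$

**Combining the tests.** Put $\gamma=\Lambda^{-6}$ and $\lambda=\Lambda^{-c_1}$, where $c_1$ is a large constant chosen below, and let $D=\lceil R/\lambda\rceil$. We write $H$ for factors bounded by a fixed power of $\Lambda$ whose exponent does not depend on $c_1$.

Consider a vector $\zeta$ with $P=p+T+2$ components $\zeta_j$, each associated with a basic set:

- the $p$ components of $z\in\mathcal S$;
- a selector $s\in\mathbb B_{T,1}$;
- for each $\tau\le T$, a pair $(w_\tau,r_\tau)\in\mathbb S_{\dim z+1}$, with $r_\tau$ scalar;
- a main component $\zeta_0=(a,\omega)\in\mathbb S_{2R+D}$, with $a\in\mathbb R^{2R}$.

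Consider also the linear equations

$$
r_\tau=\sum_{\tau'\ne\tau}s_{\tau'}\quad(\tau\le T),\qquad \sqrt p\sum_\tau w_\tau=z,\qquad a=\gamma\sqrt p\sum_\tau L_\tau w_\tau. \tag{10}
$$

After dividing by a factor $H$, write them as $E\zeta=0$ with $\|E\|\le1/2$. Define

$$
Q(\zeta,\zeta')=p\sum_\tau w_\tau^\top\Theta_\tau w'_\tau .
$$

Every pair $(\tau,z)$ with $z\in\mathcal S$ gives solutions of (10) whose components lie in their basic sets. Take $s=e_\tau$, $(w_\tau,r_\tau)=(z/\sqrt p,0)$, all other pairs equal to $(0,1)$, $a=\gamma L_\tau z$, and any $\omega$ of norm $(1-\|a\|^2)^{1/2}$. For these solutions, $Q(\zeta,\zeta)=z^\top\Theta_\tau z$.

**The kernels.** The space $\Omega_1$ is a disjoint union of two pieces for each component $j$. On the *Gaussian piece*, a point carries the vector $g_j/c_*$, where $g_j$ is standard Gaussian of the dimension of $\zeta_j$. On the *marker piece*, it carries the marker $\phi_j$ of the associated basic set. The Gaussian piece of $\zeta_0$, called the *main piece*, has mass $1-\lambda$. The other pieces share mass $\lambda$ equally.

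For a function $f$ with $|f|\le1$, define the following expectations, each conditional on the relevant piece:

$$
\zeta_j=\mathbb E[fg_j/c_*],\qquad \xi_j=\mathbb E[f\phi_j].
$$

Then $\|\zeta_j\|\le1$ and $\langle v,\xi_j\rangle\le\chi_j(v)$ for all $v$. Both facts remain true when $f$ depends on further random variables. A second function $f'$ gives $\zeta'$ and $\xi'$. Put

$$
F=\langle\zeta,\xi'\rangle+\langle\xi,\zeta'\rangle+\langle\zeta,\zeta'\rangle-\langle E\zeta,E\zeta'\rangle .
$$

Let $K_1$ be the symmetric kernel on $\Omega_1$ whose bilinear form in $(f,f')$ is $F+\lambda\gamma^2Q(\zeta,\zeta')$. Explicitly, represent a point by the vector it carries, divided by the mass of its piece and placed in the corresponding slot of $(\zeta,\xi)$. Then $K_1$ is this bilinear form evaluated at the representations of the two points.

Let $\Omega_2=\mathbb R^R$ with the standard Gaussian measure, and set

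$$
K_2(y,y')=\frac{\lambda\langle y,y'\rangle}{c_*^2(1-\lambda)^2}.
$$

For a coupling $\pi$ and a function $f$ on $\Omega_1\times\Omega_2$, put $Y(f)=\{c_*(1-\lambda)\}^{-1}\int fy\,d\pi$. Then

$$
\iint(K_1-K_2)ff'\,d\pi\,d\pi=F+\lambda\Gamma,\qquad \Gamma=\gamma^2Q(\zeta,\zeta')-\langle Y(f),Y(f')\rangle. \tag{11}
$$

Let $\operatorname{val}(\pi)$ be the supremum of (11) over $|f|,|f'|\le1$.

**Lemma 5.** *Suppose the conclusion of Lemma 3 holds and $c_1$ is large enough. In the yes case, some coupling has $\operatorname{val}(\pi)\le3P+\lambda\gamma^2\kappa/4$. In the no case, every coupling has $\operatorname{val}(\pi)\ge3P+3\lambda\gamma^2\kappa/4$.*

*Proof.* Write the Gaussian vector on the main piece as $g_0=(x,\tilde x)\in\mathbb R^{2R}\times\mathbb R^D$.

*The yes case.* Take a contraction with $\operatorname{def}(\Psi)\le0$, and let $y_0$ be an independent standard Gaussian vector in $\mathbb R^R$. Set

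$$
y=\Psi x+(I-\Psi\Psi^\top)^{1/2}y_0
$$

on the main piece, and $y=y_0$ elsewhere. This defines a coupling.

Fix $f,f'$ and let $\Delta=3P-F$. Apply $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ to the last two terms of $F$. Since $\|E\|\le1/2$,

$$
\Delta\ge\sum_j\{2-\chi_j(\zeta_j)-\chi_j(\zeta'_j)\}+\tfrac38\|\zeta-\zeta'\|^2+\tfrac12\|E\zeta\|^2. \tag{12}
$$

We always have $|\Gamma|\le H$. If $\Delta\ge\lambda|\Gamma|$, then (11) is at most $3P$. We may therefore assume $\Delta\le H\lambda$.

By (12) and Lemma 4, each component of $\zeta$ is within $H\sqrt\lambda$ of its basic set. The equations (10) hold with the same accuracy, and $\|\zeta-\zeta'\|\le H\sqrt\lambda$. Let $\pm e_\tau$ be the signed coordinate vector nearest to $s$, and let $z^\circ\in\mathcal S$ be nearest to $z$.

For $\tau'\ne\tau$, the first equation in (10) gives $|r_{\tau'}|\ge1-H\sqrt\lambda$. Since $(w_{\tau'},r_{\tau'})$ lies in the unit ball, $\|w_{\tau'}\|\le H\lambda^{1/4}$. The second equation then gives $\|\sqrt p\,w_\tau-z^\circ\|\le H\lambda^{1/4}$. Using the third equation and the closeness of $\zeta'$ to $\zeta$, we obtain

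$$
\|a-\gamma L_\tau z^\circ\|+\|a'-\gamma L_\tau z^\circ\|+|Q(\zeta,\zeta')-z^{\circ\top}\Theta_\tau z^\circ|\le H\lambda^{1/4}. \tag{13}
$$

On the main piece, $(x,\tilde x,y_0)$ is standard Gaussian. Taking expectations on that piece,

$$
\|\mathbb E[fy_0/c_*]\|^2\le1-\|\zeta_0\|^2\le2\Delta .
$$

The other pieces contribute $O(\lambda)$ to $Y(f)$. Hence $\|Y(f)-\Psi a\|\le H\sqrt\lambda$, and the same holds for $f'$. With (13), this gives

$$
\Gamma\le\gamma^2\operatorname{def}(\Psi)+H\lambda^{1/4}\le\gamma^2\kappa/4
$$

for large $c_1$. Since $F\le3P$ by (12), the first claim follows.

*The no case.* Fix any coupling. The operator $\mathcal T:L^2(\Omega_1)\to\mathbb R^R$ defined by $\mathcal Tf=\int fy\,d\pi$ has norm at most one, by Cauchy–Schwarz. Its squared Hilbert–Schmidt norm is therefore at most $R$. The formula

$$
\Psi a=(1-\lambda)^{-1/2}\,\mathcal T\big(\langle a,x\rangle\mathbf 1_{\rm main}\big)
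$$

defines a contraction. By Lemma 3, some $(\tau,z)$ has $z^\top\Theta_\tau z-\|\Psi L_\tau z\|^2>\kappa$.

For $l\le D$, take the solution $\zeta$ of (10) given by $(\tau,z)$, with $\omega=(1-\|a\|^2)^{1/2}e_l$. On each piece of component $j$, let $f_l$ be the sign of the inner product of $\zeta_j$ with the vector carried there. The Gaussian moments of $f_l$ are exactly $\zeta$, and $\langle\zeta_j,\xi_j\rangle=\chi_j(\zeta_j)=1$. So the choice $f=f'=f_l$ gives $F=3P$.

It remains to choose $l$ so that the coupling gains little from the nonlinear part of $f_l$. On the main piece put $\bar f=\mathbb E[f_l\mid x]$, which does not depend on $l$. Since $\mathbb E\operatorname{sign}(t+\mathcal N(0,1))=c_*t+O(|t|^3)$,

$$
\|\bar f-c_*\langle a,x\rangle\|_{L^2}\le C\|a\|^3 .
$$

Given $x$, the functions $f_l-\bar f$ on the main piece are independent and centered. Extended by zero, they are orthogonal in $L^2(\Omega_1)$ and have norm at most one. The Hilbert–Schmidt bound shows that, for some $l$,

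$$
\|\mathcal T((f_l-\bar f)\mathbf 1_{\rm main})\|^2\le R/D\le\lambda .
$$

The restriction of $f_l$ to the other pieces has $L^2$ norm at most $\sqrt\lambda$. For this $l$, therefore, $\|Y(f_l)-\Psi a\|\le C(\|a\|^3+\sqrt\lambda)$. As $a=\gamma L_\tau z$, we conclude that

$$
\Gamma\ge\gamma^2\kappa-C(\|a\|^4+\sqrt\lambda).
$$

Here $\gamma^2\kappa=\Lambda^{-21}$, while $\|a\|^4\le C\gamma^4p^2=O(\Lambda^{-22})$. Thus $\Gamma\ge3\gamma^2\kappa/4$ for large $c_1$ and $N$. ∎

### 5.4 Completing the proof of Theorem 2

Both kernels have zero marginals. Substituting $(1+f)/2$ for the test functions shows that the cost of a coupling for $K_1,K_2$ is exactly $\operatorname{val}(\pi)/4$.

We now make the kernels bounded. On any pair of pieces, $K_1$ is either zero or a bilinear form, of norm $\Lambda^{O(1)}$, in a Gaussian vector and an independent Gaussian vector or marker. The kernel $K_2$ has the same form. All dimensions are at most $R\Lambda^{O(1)}$, and the squared norm of a discrete marker equals its dimension. Conditioning on the second vector gives

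$$
\|K_\ell\|_{L^r}\le B_0r\quad\text{for all }r\ge1,\qquad B_0=\sqrt R\,\Lambda^{O(1)} .
$$

Clip both kernels to $[-B_1,B_1]$, where $B_1=B_0\Lambda^2$. Taking $r=\Lambda$, the change in $L^1$ is at most $B_1(B_0r/B_1)^r\le1/N$. Define the graphons

$$
W_\ell=\frac12+\frac{\operatorname{clip}(K_\ell)}{2B_1},\qquad\ell=1,2 .
$$

By Lemma 5, the quantity $8B_1\delta_\square(W_1,W_2)$ is at most $3P+\lambda\gamma^2\kappa/4+O(1/N)$ in the yes case. It is at least $3P+3\lambda\gamma^2\kappa/4-O(1/N)$ in the no case. Since $R\le C\Lambda\sqrt N$, the two cases are separated by a known interval of distances of length at least $10\varepsilon_N$, where

$$
\varepsilon_N=N^{-1/4}\Lambda^{-c_2}
$$

for a constant $c_2$. The graphons are explicit, so $\mathbb G(n,W_\ell)$ can be sampled to total variation error $o(1)$ in time polynomial in $n$ and $N$.

For (a), take $\log_2n=\lceil C\varepsilon_N^{-2}\rceil=\sqrt N\Lambda^{O(1)}$. By (F2), each sampled graph is within $\varepsilon_N$ of its graphon with probability $1-o(1)$. An algorithm as in (a), run with $\varepsilon=\varepsilon_N$, distinguishes the two cases. The logarithm of its running time is $O(N\Lambda^{4c_2-c})+\sqrt N\Lambda^{O(1)}$.

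For (b), take $\log_2n=\lfloor N/\Lambda^{b+1}\rfloor$. An estimator as in (b) runs in time $2^{O(N/\Lambda^{b+1})}$ and has error $O(N^{-1/4}\Lambda^{(b+1)/4-c})$. This is below $\varepsilon_N$ when $c$ is large.

In both cases, a bounded number of repetitions absorbs the $o(1)$ failure probabilities. For large enough $c$ we contradict (F3). ∎

## 6 Discussions

The lower bound applies to networks sampled from graphons, although it rests only on a worst-case hypothesis. It therefore gives a gap between statistical and computational rates without an average-case assumption such as planted clique. Moreover, $W_2$ is a clipped Gaussian dot product model whose parameters can be chosen to depend only on $N$. The same barrier thus holds for measuring how far one observed network is from a known model.

Our bounds differ by a power of $\log(1/\varepsilon)$ in the exponent. Part of this loss comes from the PCP theorem, and the rest from the routing and the small parameters of Section 5. We do not know whether time $2^{o(\varepsilon^{-4})}n^{O(1)}$ can be excluded. The hard graphons also have large latent dimension, so faster rates under smoothness or low-rank assumptions are not ruled out. Finally, an additive guarantee is informative mainly for dense networks. We have not determined the complexity of the density-normalized distance between sparse networks.
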